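# A Tight Rank Bound for Probabilistic Fuzzy Description Logic over Harsanyi Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild, Schröder, Pattinson and König showed that formulae of probabilistic fuzzy first-order logic that are non-expansive wrt. behavioural distance can be approximated by concepts of *bounded rank* in the description logic of *probably*. We show that no such bound exists over Harsanyi type spaces, in which agents know their own beliefs. The same holds over finite spaces with a common prior. Over these classes, non-expansive formulae remain approximable, but for formulae with $n$ nested expectations, the optimal worst-case rank for precision $\epsilon$ is $(1+o(1))\,n/(2e\epsilon)$ as $\epsilon\to0$. For one agent, we determine the worst-case error exactly at every rank $k\ge2$. For two or more agents, rank $\Omega(1/\epsilon)$ is still needed after adding any finite set of first-order definable non-expansive modalities. The lower bounds depend on atomic concepts being fuzzy: over Harsanyi spaces with two-valued atoms, rank $n^2+1$ suffices for every precision.

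## 1 Introduction

In models of interactive uncertainty, an agent may be unsure about the world and about other agents, but she is normally sure of her own beliefs. This *introspection* condition defines Harsanyi type spaces [Harsanyi, 1967; Heifetz and Mongin, 2001]. It holds whenever beliefs arise by conditioning a prior on an information partition [Aumann, 1976]. A natural language for such spaces is the fuzzy description logic $\mathcal{ALC}(\mathsf P)$, whose modality *probably* returns the truth value that an agent expects.

Wild et al. [2019] characterize $\mathcal{ALC}(\mathsf P)$ within a first-order logic $\mathsf{FO}(\mathsf P)$, over models that need not be introspective. If a formula of quantifier rank $n$ is non-expansive wrt. behavioural distance, briefly *invariant*, then concepts of rank at most $3^n$ approximate it to every precision. As they stress, it is the independence of the rank from the precision that makes this an analogue of van Benthem's theorem [1976]. The classical theorem survives the restriction to introspective models, that is, to multi-agent S5 frames [Dawar and Otto, 2009]. Given the epistemic reading of $\mathcal{ALC}(\mathsf P)$, one would expect the same of the probabilistic theorem.

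We show that this fails, and determine by how much. The following results hold over all Harsanyi spaces (with discrete beliefs), over finite ones, and over finite ones with a common prior.

- *The rank cannot be bounded.* There is an invariant formula of quantifier rank $2$ whose distance from the concepts of rank at most $k$ is exactly $\frac1{2k}(1-\frac1k)^{k-1}$ for every $k\ge 2$.
- *The optimal rate is $n/(2ek)$.* Among invariant formulae with $n$ nested expectations, the worst-case error at rank $k$ is $(1+o(1))\,n/(2ek)$ as $k/n\to\infty$, whatever the finite number of agents. For one agent we obtain a closed formula.
- *Finitely many further modalities do not help.* With at least two agents, an error of order $1/k$ persists in every extension by invariant first-order definable modalities of bounded depth.

A bound on the rank does return if atomic concepts are two-valued.

The proofs compare two ways of sampling. A first-order formula can sample $n$ states and keep all of them in its variables. A concept must give up the current state in order to sample the next one. Introspection lets the concept sample again from the same distribution, so additional rank can make up for the lack of memory, but only in the limit.

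Some routine proofs are deferred to the appendix.

**Related Work.** The closest work is the theorem of Wild et al. [2019] and its modal version [Wild et al., 2018b], from which we take the logics, the distances and a density theorem. Bounded-rank characterizations are also known for relational fuzzy modal logic [Wild et al., 2018a] and in coalgebraic generality [Wild and Schröder, 2021]. These results concern all systems of a given type and do not cover frame conditions such as introspection. Two-valued characterizations over epistemic frames include those of Dawar and Otto [2009], Canavoi and Otto [2019], and Ciardelli and Otto [2023]. We borrow from this line of work the device of replacing each state by many copies.

Sampling with and without recall is the subject of *prophet inequalities*. Our basic example, a sure value followed by a gamble, is of a kind familiar there. Its smallest instance is the extremal example for the additive constant $1/4$ of Hill and Kertz [1981]. Brustle et al. [2022; 2024] ask how many copies of an instance a player without recall needs in order to match a player with recall. No fixed number suffices, while $\Theta(\log\log(1/\epsilon))$ successive copies give a $(1-\epsilon)$-approximation; for adversarial arrival orders they prove a lower bound of $\Omega(1/\epsilon)$. Their upper bounds do not apply here, since our first value is not offered again, samples give access to new distributions, and an opponent chooses a coupling at every step.

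## 2 Fuzzy Probabilistic Logics over Type Spaces

We recall the logics of Wild et al. [2019]. Fix finite non-empty sets $\mathsf{N_C}$ of *atomic concepts* and $\mathsf{N_R}$ of roles, which we call *agents*. The *concepts* of $\mathcal{ALC}(\mathsf P)$ and the *formulae* of $\mathsf{FO}(\mathsf P)$ are given by

$$C,D::=q\mid A\mid C\ominus q\mid\neg C\mid C\sqcap D\mid \mathsf P_r\,C,$$

$$\phi,\psi::=q\mid A(x)\mid x=y\mid\phi\ominus q\mid\neg\phi\mid\phi\sqcap\psi\mid\exists x.\,\phi\mid x\,\mathsf P_r\lceil y:\phi\rceil,$$

where $q\in\mathbb Q\cap[0,1]$, $A\in\mathsf{N_C}$ and $r\in\mathsf{N_R}$.

A *model* $\mathcal I$ has a set $\Delta$ of states and a map $A\colon\Delta\to[0,1]$ for each atomic concept. For each agent $r$ and state $a$, it has a *belief* $r_a$, which is either a discrete probability distribution on $\Delta$ or zero.

Truth values lie in $[0,1]$. The operators $\ominus$, $\neg$, $\sqcap$ and $\exists$ denote subtraction truncated at $0$, subtraction from $1$, minimum and supremum. The dual $\sqcup$ of $\sqcap$ denotes maximum, and equality is two-valued. We have $(\mathsf P_rC)(a)=\mathrm E_{r_a}(C)$. Likewise, if $x$ denotes $a$, then $x\,\mathsf P_r\lceil y:\phi\rceil$ is the expected value of $\phi$ when $y$ is drawn from $r_a$.

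The *rank* of a concept is the nesting depth of $\mathsf P$ and atomic concepts, so $\mathsf P_rA$ has rank $2$. The *depth* of a formula is the nesting depth of $\mathsf P$ alone. It is at most the *quantifier rank*, which also counts $\exists$ and atomic concepts.

**Definition 2.1.** A *Harsanyi space* is a model in which every $r_a$ is a probability distribution and

$$r_a(a')>0\quad\text{implies}\quad r_{a'}=r_a .$$

A *common-prior space* is a finite model that admits a distribution of full support (the *prior*) and, for each agent $r$, a partition into *cells*, such that $r_a$ is the prior conditioned on the $r$-cell of $a$.

Common-prior spaces are Harsanyi spaces. Throughout, $\mathcal K$ denotes any one of three classes: all Harsanyi spaces, the finite Harsanyi spaces, or the common-prior spaces.

A *bounded morphism* is a map $f$ between models such that $A(f(a))=A(a)$ and $r_{f(a)}$ is the image measure of $r_a$, for all $A,r,a$. The *$N$-fold blow-up* $\mathcal I_N$ of $\mathcal I$ has states $\Delta\times\{1,\dots,N\}$, with

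$$A(a,i)=A(a),\qquad r_{(a,i)}(a',i')=r_a(a')/N .$$

The class $\mathcal K$ is closed under blow-ups and binary disjoint unions (for the latter, average the priors). The projection $\mathcal I_N\to\mathcal I$ and the embeddings into a disjoint union are bounded morphisms.

Our extremal formulae, for a fixed atomic concept $A$ and agent $r$, are

$$\phi_n(x)=x\,\mathsf P_r\lceil y_1:\ \cdots\ x\,\mathsf P_r\lceil y_n:\ A(x)\sqcup A(y_1)\sqcup\dots\sqcup A(y_n)\rceil\cdots\rceil .$$

The formula $\phi_n$ has depth $n$ and quantifier rank $n+1$. If $A$ measures the quality of a hand of cards, then $\phi_1$ is the expected quality of the better of two hands: the actual one, and one drawn according to the belief of $r$.

## 3 Behavioural Distances and Approximation Error

For a pair $s=(a,b)$ of states, let $\delta(s)=\max_{A}|A(a)-A(b)|$. Let $\mathrm{Cpl}_r(s)$ be the set of *couplings* of $r_a$ and $r_b$, that is, of distributions on pairs with these marginals. The *depth-$k$ behavioural distance* is defined by $d_0=0$ and

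$$d_{k+1}(s)=\max\Big(\delta(s),\ \max_{r}\ \min_{\mu\in\mathrm{Cpl}_r(s)}\mathrm E_\mu(d_k)\Big). \tag{1}$$

Minima over couplings are attained, since $\mathrm{Cpl}_r(s)$ is compact in $\ell^1$. Outside Harsanyi spaces, the minimum is read as $1$ if exactly one belief is zero, and as $0$ if both are. States of different models are compared in the disjoint union. We have $d_k\le d_{k+1}$, and on Harsanyi spaces $d_1=\delta$.

Wild et al. also define an unbounded-depth distance $d^G$ by means of a game. We use only the following results, which they set up for finitely many roles and write out for one. In particular, our statements remain true if $d^G$ is replaced with $\sup_kd_k$.

**Fact 3.1** [Wild et al., 2019, Sections 3 and 4, in particular Theorem 4.3 and Lemma 4.5].

1. *We have $d_k\le d^G$, and $d^G(a,f(a))=0$ for every bounded morphism $f$.*
2. *$d_k(a,b)$ is the supremum of $|C(a)-C(b)|$ over all concepts $C$ of rank at most $k$.*
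3. *On any model, every map $\Delta\to[0,1]$ that is non-expansive wrt. $d_k$ is a uniform limit of concepts of rank at most $k$.*
4. *There is a* final *model, into which every model has a unique bounded morphism.*

**Definition 3.2.** A formula $\phi(x)$ is *invariant* (over $\mathcal K$) if $|\phi(a)-\phi(b)|\le d^G(a,b)$ for all states $a,b$ of members of $\mathcal K$. It is *weakly invariant* if $\phi(f(a))=\phi(a)$ for all bounded morphisms $f$ between members of $\mathcal K$ and all states $a$. Its *error at rank $k$* is

$$\mathrm{err}_k(\phi)=\inf_{\mathrm{rk}(C)\le k}\ \sup_{\mathcal I\in\mathcal K,\ a\in\Delta}|\phi(a)-C(a)| .$$

We write $\mathrm{Err}(n,k)$ for the supremum of $\mathrm{err}_k(\phi)$ over all invariant $\phi$ of depth at most $n$.

Approximability in bounded rank thus means that $\mathrm{err}_k(\phi)=0$ for some $k$. By an immediate induction, formulae without $\exists$ and $=$ are weakly invariant.

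The error can be read off from the distances, using the extension formula of McShane [1934]. The proof is in the appendix.

**Lemma 3.3.** *With $a,b$ ranging over the states of members of $\mathcal K$,*

$$\mathrm{err}_k(\phi)=\tfrac12\sup_{a,b}\big(|\phi(a)-\phi(b)|-d_k(a,b)\big).$$

For $n\ge1$ and $k\ge2$, put

$$\gamma(n,k)=\frac12\max_{0\le\tau\le1}\tau^{k-1}(1-\tau^n)=\frac{n}{2(n+k-1)}\Big(1+\frac n{k-1}\Big)^{-\frac{k-1}{n}}\ \ge\ \frac{n}{2e(n+k-1)} . \tag{2}$$

Our main result, proved in Section 6, is the following.

**Theorem 3.4 (Optimal rank).** *Let $\mathcal K$ be the class of all Harsanyi spaces, of finite Harsanyi spaces, or of common-prior spaces, and let $n\ge1$.*

1. *A formula $\phi(x)$ is invariant iff it is weakly invariant iff $\mathrm{err}_k(\phi)\to0$ as $k\to\infty$.*
2. *The formula $\phi_n$ is invariant, and $\mathrm{err}_k(\phi_n)=\gamma(n,k)>0$ for all $k\ge2$.*
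3. *We have $\mathrm{Err}(n,k)\le\frac{n}{2(k-n)}$ for $k>n$. Moreover, uniformly in $n$, $\mathsf{N_C}$ and $\mathsf{N_R}$,*
$$\mathrm{Err}(n,k)=(1+o(1))\,\frac{n}{2ek}\qquad\text{as }k/n\to\infty .$$
4. *If there is only one agent, then $\mathrm{Err}(n,k)=\gamma(n,k)$ for all $k\ge2$.*

By (2) and Items 2 and 3, the least rank at which all invariant formulae of depth at most $n$ can be approximated within $\epsilon$ is $(1+o(1))\,n/(2e\epsilon)$ as $\epsilon\to0$.

**Remark 3.5.** The failure of bounded rank is not caused by the choice of $d^G$. Over $\mathcal K$, the formula $\phi_1$ is a uniform limit of concepts. It is therefore non-expansive wrt. *every* pseudometric for which all concepts are non-expansive.

## 4 Distances with Recall

In this section and the next, all states lie in a fixed Harsanyi space. Equation (1) describes a stopping game. At a pair $s$, Spoiler either stops and collects $\delta(s)$, or names an agent $r$. In the second case, Duplicator picks $\mu\in\mathrm{Cpl}_r(s)$, and a pair drawn from $\mu$ *replaces* $s$. To deal with formulae, we let Spoiler keep the old pairs.

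**Definition 4.1.** For finite non-empty sets $T$ of pairs of states, the *$n$-round distance with recall* is given by

$$\rho_0(T)=\max_{s\in T}\delta(s),\qquad \rho_{n+1}(T)=\max_{s\in T,\ r}\ \min_{\mu\in\mathrm{Cpl}_r(s)}\ \mathrm E_{s'\sim\mu}\ \rho_n(T\cup\{s'\}).$$

**Lemma 4.2.** *The value $\rho_n(T)$ is monotone in $T$ and in $n$. Moreover, $\rho_n(T\cup\{(c,c)\})=\rho_n(T)$ for every state $c$.*

The game has no moves for $\exists$ and no test for equality. For weakly invariant formulae, none are needed.

**Lemma 4.3.** *Let $\phi(x)$ be weakly invariant and of depth at most $n$, and let $a,b$ be states of $\mathcal I\in\mathcal K$. Then $|\phi(a)-\phi(b)|\le\rho_n(\{(a,b)\})$.*

Both lemmas are proved in the appendix. The idea for the second is to evaluate $\phi$ in $\mathcal I_N$. There, a sampled state equals an earlier one only with probability $O(1/N)$. A new existential witness can be answered by a fresh copy of the same state, which costs nothing by Lemma 4.2.

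For weakly invariant $\phi$, closure under disjoint unions lets us take $a,b$ in Lemma 3.3 from the same space. We obtain:

**Corollary 4.4.** *If $\phi$ is weakly invariant and of depth at most $n$, then*

$$\mathrm{err}_k(\phi)\le\tfrac12\sup_s\big(\rho_n(\{s\})-d_k(s)\big),$$

*where $s$ ranges over the pairs of states within members of $\mathcal K$.*

## 5 Trading Recall for Rank

We now bound $\rho_n$ in terms of $d_k$. It is convenient to work with the complementary quantities

$$u_k=1-d_k,\qquad\sigma_n=1-\rho_n .$$

Thus $u_k$ is non-increasing in $k$, and $\sigma_0(T)=\min_{s\in T}u_1(s)$. To bound $\sigma_j(T)$ from below for $j\ge1$, we must give, for each $s\in T$ and each agent $r$, a coupling $\mu\in\mathrm{Cpl}_r(s)$ for which $\mathrm E_{s'\sim\mu}\,\sigma_{j-1}(T\cup\{s'\})$ is large.

The next lemma supplies these couplings. It is here that introspection enters.

**Lemma 5.1 (Resampling).** *Fix a pair $s$ and an agent $r$. For $k\ge1$, put $v_k=\max_{\mu\in\mathrm{Cpl}_r(s)}\mathrm E_\mu(u_{k-1})$. Then $1=v_1\ge v_2\ge\cdots$ and $v_k\ge u_k(s)$. Moreover, for each $k\ge1$ there is $\mu\in\mathrm{Cpl}_r(s)$ such that*

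$$\mathrm E_\mu(u_k)=v_{k+1}\qquad\text{and}\qquad u_k(s')\le v_k\ \text{ whenever }\mu(s')>0 .$$

*Proof.* The first claims follow from (1) and monotonicity of $u_k$. Let $\mu$ attain $v_{k+1}$, and write $s=(a,b)$. If $s'=(a',b')$ has $\mu(s')>0$, then $r_a(a')>0$ and $r_b(b')>0$. Hence $r_{a'}=r_a$ and $r_{b'}=r_b$, so $\mathrm{Cpl}_r(s')=\mathrm{Cpl}_r(s)$. Equation (1) at $s'$ now gives $u_k(s')\le v_k$. ∎

So if $v_k$ and $v_{k+1}$ are close, then $u_k$ is nearly constant under $\mu$, and recall gains little from the new sample. Duplicator may have to decrease $k$ considerably to find such a place. However, she only passes over places where the sequence changes quickly, and so reaches a correspondingly larger value. The next proof keeps account of this exchange.

**Lemma 5.2.** *For all $T$ and all integers $j\ge0$, $H\ge1$,*

$$\sigma_j(T)\ge\min_{s\in T}u_{j+H}(s)-j/H .$$

*Proof.* For real $\lambda$, write $\lambda_h=\lambda+(H-h)/H$. We prove the following by induction on $j$; the lemma is the case where $h=H$ throughout.

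> If every $s\in T$ has some $h\in\{1,\dots,H\}$ with $u_{j+h}(s)\ge\lambda_h$, then $\sigma_j(T)\ge\lambda-j/H$.

This is trivial for $\lambda\le0$, so let $\lambda>0$. For $j=0$, we have $u_1(s)\ge u_h(s)\ge\lambda$ for all $s\in T$.

Let $j\ge1$, fix $s\in T$ and $r$, and take $v_k$ as in Lemma 5.1. By hypothesis, there is a least $h\in\{1,\dots,H\}$ with $v_{j+h}\ge\lambda_h$. Then

$$v_{j+h-1}\le\lambda_h+1/H .$$

For $h>1$ this holds by minimality, and for $h=1$ the right-hand side is $\lambda+1$. Lemma 5.1 yields a coupling under which $Z=u_{j-1+h}(s')$ satisfies $\mathrm E Z\ge\lambda_h$ and $Z\le\lambda_h+1/H$. In particular, $\min(\lambda_h,Z)\ge Z-1/H$. So the random variable

$$\lambda'=\min(\lambda_h,Z)-(H-h)/H$$

satisfies $\lambda'\le\lambda$ and $\mathrm E\lambda'\ge\lambda-1/H$.

The set $T\cup\{s'\}$ meets the hypothesis for $j-1$ and $\lambda'$: the old pairs keep their indices, and $s'$ uses $h$. By induction,

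$$\mathrm E\,\sigma_{j-1}(T\cup\{s'\})\ge\mathrm E\lambda'-(j-1)/H\ge\lambda-j/H .\qquad∎$$

This already gives the right order of magnitude. To get the constant $1/e$, we run a multiplicative version of the argument as long as $\lambda$ stays above a threshold $\zeta$, and fall back on Lemma 5.2 otherwise.

**Lemma 5.3.** *Let $k=n+H+M$ with integers $n,H,M\ge1$. Let $u=u_k(s_0)$ for a pair $s_0$, let $0<\zeta<u$, and put $\beta=\frac{n}{H(u-\zeta)}$. Then*

$$\sigma_n(\{s_0\})\ge u-\frac nM\,(1+\beta)\,u\ln\frac1\zeta .$$

*Proof.* Put $\tau=\zeta^{1/M}$, and now write $\lambda_h=\lambda\tau^{h-M}$. For $0\le j\le n$ and $0\le\lambda\le u$, call $(T,j,\lambda)$ *admissible* if every $s\in T$ has some $h\in\{1,\dots,M\}$ with $u_{j+H+h}(s)\ge\lambda_h$. We show by induction on $j$ that admissibility implies

$$\sigma_j(T)\ge\lambda-\beta(u-\lambda)-j(1+\beta)u(1-\tau). \tag{3}$$

The lemma follows, because $(\{s_0\},n,u)$ is admissible via $h=M$, and $1-\tau\le\ln(1/\zeta)/M$.

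Admissibility gives $u_{j+H}(s)\ge\lambda$ for all $s\in T$. Hence $\sigma_j(T)\ge\lambda-j/H$ by Lemma 5.2. This proves (3) for $j=0$. It also proves (3) for $\lambda\le\zeta$, since then $\beta(u-\lambda)\ge n/H$.

Now let $j\ge1$ and $\lambda>\zeta$, and fix $s\in T$ and $r$. Take the least $h\in\{1,\dots,M\}$ with $v_{j+H+h}\ge\lambda_h$. Then

$$v_{j+H+h-1}\le\lambda_h/\tau .$$

For $h>1$ this holds by minimality, and for $h=1$ the right-hand side is $\lambda/\zeta>1$. Lemma 5.1 yields a coupling under which $Z=u_{j-1+H+h}(s')$ satisfies $\mathrm EZ\ge\lambda_h$ and $0\le Z\le\lambda_h/\tau$. In particular, $\min(\lambda_h,Z)\ge\tau Z$. So

$$\lambda'=\tau^{M-h}\min(\lambda_h,Z)$$

lies in $[0,\lambda]$ and satisfies $\mathrm E\lambda'\ge\tau\lambda\ge\lambda-u(1-\tau)$.

As before, $(T\cup\{s'\},j-1,\lambda')$ is admissible. The right-hand side of (3) is affine in $\lambda$ with slope $1+\beta$. Taking expectations in the inductive hypothesis therefore gives (3). ∎

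For one agent, a single coupling serves in all rounds. We choose it by the following lemma, which is used again in Section 7.

**Lemma 5.4.** *Let $i,m\ge1$ and $0<\lambda\le u_{i+m}(s)$, and let $r$ be an agent. There are $\mu\in\mathrm{Cpl}_r(s)$ and a $[0,1]$-valued function $X$ on the support of $\mu$ such that $\mathrm E_\mu X\ge\lambda^{1/m}$ and $u_i\ge\lambda X$ on that support.*

*Proof.* Since $1\ge v_i\ge\dots\ge v_{i+m}\ge\lambda$, some $j$ with $i\le j<i+m$ has $v_{j+1}/v_j\ge\lambda^{1/m}$. Take $\mu$ from Lemma 5.1 for the index $j$, and put $X=u_j/v_j$. Then $X\le1$, $\mathrm E_\mu X=v_{j+1}/v_j$, and $u_i\ge u_j=v_jX\ge\lambda X$. ∎

**Lemma 5.5.** *If there is only one agent, then $\rho_n(\{s\})-d_k(s)\le2\gamma(n,k)$ for all $n\ge1$ and $k\ge2$.*

*Proof.* The left-hand side is $\lambda-\sigma_n(\{s\})$ for $\lambda=u_k(s)$, so we may assume $\lambda>0$. Put $\tau=\lambda^{1/(k-1)}$, and take $\mu,X$ from Lemma 5.4 with $i=1$ and $m=k-1$.

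By introspection, all pairs in the support of $\mu$ have the same couplings as $s$. So $\mu$ is available in every round, whichever pair Spoiler selects. With $s_1,\dots,s_n$ drawn independently from $\mu$, we get

$$\sigma_n(\{s\})\ge\mathrm E\min\big(u_1(s),u_1(s_1),\dots,u_1(s_n)\big)\ge\lambda\,\mathrm E\big(X(s_1)\cdots X(s_n)\big)\ge\lambda\tau^n .$$

Hence $\lambda-\sigma_n(\{s\})\le\tau^{k-1}(1-\tau^n)\le2\gamma(n,k)$. ∎

## 6 Proof of the Main Result

The remaining ingredient is the matching example.

**Lemma 6.1.** *For all $n\ge1$ and $k\ge2$, we have $\mathrm{err}_k(\phi_n)\ge\gamma(n,k)$.*

*Proof.* Let $0<\tau<1$ and $0\le\eta<1$. Take three states $a,b_0,b_1$, and give every agent the same belief at every state:

| state | $a$ | $b_0$ | $b_1$ |
|---|---|---|---|
| value of $A$ | $1-\tau^{k-1}$ | $0$ | $1$ |
| probability | $\eta$ | $(1-\eta)\tau$ | $(1-\eta)(1-\tau)$ |

For $\eta>0$, this is a common-prior space. We compare $a$ with the state $o$ of the one-state space in which $A(o)=0$. All other atomic concepts are $0$ in both spaces.

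A distribution has only one coupling with a point mass. Hence $d_{j+1}(c,o)=\max(A(c),w_j)$ for $c\in\{a,b_0,b_1\}$, where $w_j$ is the expected value of $d_j(\cdot,o)$ under the common belief. Both $d_k(a,o)$ and $\phi_n(a)$ are thus continuous in $\eta$, and we compute them at $\eta=0$.

There, $w_0=0$ and $w_{j+1}=\tau w_j+1-\tau$, so $w_j=1-\tau^j$. It follows that

$$d_k(a,o)=1-\tau^{k-1}.$$

The disjunction in $\phi_n$ has value $1$ unless all $n$ samples are $b_0$, in which case it has value $A(a)$. So

$$\phi_n(a)=1-\tau^{n+k-1},\qquad\phi_n(o)=0 .$$

Applying Lemma 3.3 for $\eta>0$ and letting $\eta\to0$, we obtain $\mathrm{err}_k(\phi_n)\ge\frac12\tau^{k-1}(1-\tau^n)$. Now maximize over $\tau$. ∎

*Proof of Theorem 3.4.* Let $\phi$ be weakly invariant and of depth at most $n$, and let $k>n$. Lemma 5.2 with $j=n$ and $H=k-n$ gives $\rho_n(\{s\})-d_k(s)\le n/(k-n)$. By Corollary 4.4,

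$$\mathrm{err}_k(\phi)\le\frac n{2(k-n)} . \tag{4}$$

*Item 1.* Invariant formulae are weakly invariant by Fact 3.1(1). For weakly invariant formulae, the error tends to $0$ by (4). Finally, concepts are non-expansive wrt. $d^G$ by Fact 3.1(1,2), and hence so are their uniform limits.

*Items 2 and 4.* The formula $\phi_n$ contains neither $\exists$ nor $=$, so it is invariant by Item 1. Lemma 6.1 gives both lower bounds. For one agent, Corollary 4.4 and Lemma 5.5 give $\mathrm{Err}(n,k)\le\gamma(n,k)$. Since $\phi_n$ mentions only one agent, its one-agent approximants also work when further agents are present. So $\mathrm{err}_k(\phi_n)\le\gamma(n,k)$ in general.

*Item 3.* The first claim is (4). The asymptotic lower bound follows from Item 2 and (2). For the asymptotic upper bound, put $\kappa=k/n$ and fix $0<\eta<1$. Let

$$H=\lceil\eta k\rceil,\qquad M=k-n-H .$$

As $\kappa\to\infty$, we have $M=(1-\eta-o(1))k$; in particular, $M\ge1$ for large $\kappa$.

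Consider a pair $s$. Put $u=u_k(s)$ and $g=\rho_n(\{s\})-d_k(s)=u-\sigma_n(\{s\})$. If $u\le1/(e\kappa)$, then $g\le u\le n/(ek)$. Otherwise, apply Lemma 5.3 with $\zeta=(1-\eta)u$. Using $\zeta\ln(1/\zeta)\le1/e$, we have

$$u\ln\frac1\zeta\le\frac1{e(1-\eta)},\qquad\beta u\le\frac1{\eta^2\kappa},\qquad\ln\frac1\zeta\le\ln\frac{e\kappa}{1-\eta}.$$

Therefore

$$g\le\frac nM\left(\frac1{e(1-\eta)}+\frac1{\eta^2\kappa}\ln\frac{e\kappa}{1-\eta}\right)=\frac nk\left(\frac1{e(1-\eta)^2}+o(1)\right).$$

The error term is bounded in terms of $\eta$ and $\kappa$ alone. Since $\eta$ was arbitrary, Corollary 4.4 completes the proof. ∎

## 7 Further Modalities and Crisp Atoms

One might try to restore bounded rank by enriching the description logic, for instance by making $\phi_1$ a new modality. With two agents, no finite enrichment of this kind succeeds.

A *modality* is a formula $\chi(x)$ over the agents $\mathsf{N_R}$ and placeholder atomic concepts $B_1,\dots,B_p$ that is invariant over $\mathcal K$ (taken in this signature). *Extended concepts* may use the additional constructor $\chi(C_1,\dots,C_p)$, which is evaluated by interpreting each $B_i$ as $C_i$. Its rank is $1+\max_i\mathrm{rk}(C_i)$. The operator $\mathsf P_r$ is a modality of depth $1$. By Theorem 3.4, every formula $\chi(x)$ without $\exists$ and $=$ defines a modality.

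**Theorem 7.1.** *Suppose that there are at least two agents, and let $\ell\ge1$. There is an invariant formula $\psi_\ell$ of depth $\ell+1$ with the following property. For every $k\ge1$ and every extended concept $C$ of rank at most $k$ whose modalities have depth at most $\ell$,*

$$\sup_{\mathcal I\in\mathcal K,\ a\in\Delta}|\psi_\ell(a)-C(a)|\ge\frac1{8\ell k}.$$

*Proof.* Let $r(1),\dots,r(\ell+1)$ alternate between two distinct agents, and put

$$\psi_\ell(x_0)=x_0\,\mathsf P_{r(1)}\lceil x_1:\ \cdots\ x_\ell\,\mathsf P_{r(\ell+1)}\lceil x_{\ell+1}:\ A(x_0)\sqcup A(x_{\ell+1})\rceil\cdots\rceil .$$

This formula is invariant by Theorem 3.4(1).

Let $t=1/(2\ell k)$ and $L\ge1/t$. We define a common-prior space with states $c_0,\dots,c_{\ell+1}$, $c_*$ and $o$.

- For $1\le i\le\ell$, the set $\{c_{i-1},c_i\}$ is a cell of $r(i)$. The set $\{c_\ell,c_{\ell+1},c_*\}$ is a cell of $r(\ell+1)$. All remaining cells are singletons. Since the agents alternate, this defines partitions.
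- The prior is proportional to the following weights: $L^i$ at $c_i$ for $i\le\ell$, $(1-t)L^{\ell+1}$ at $c_{\ell+1}$, $tL^{\ell+1}$ at $c_*$, and $1$ at $o$.
- We put $A(c_0)=\frac12$ and $A(c_*)=1$. All other atomic values are $0$.

Call $c_1,\dots,c_{\ell+1}$ *inner* states. Every belief at an inner state gives the inner states total probability at least $1-t$. Every belief at $o$ is concentrated on $o$.

We claim that every extended concept $C$ of rank at most $j\le k$, with modalities of depth at most $\ell$, satisfies

$$|C(c)-C(o)|\le j\ell t\ \text{ for inner }c,\qquad|C(c_0)-C(o)|\le\tfrac12 . \tag{5}$$

We use induction on $C$. Constants and atomic concepts satisfy (5), and the propositional operators preserve it. Let $C=\chi(C_1,\dots,C_p)$, which includes the case of $\mathsf P_r$. Interpret each $B_i$ as $C_i$. The resulting space is again a common-prior space, and in it the inductive hypothesis gives

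$$\delta(c,o)\le(j-1)\ell t\le\tfrac12\ \text{ for inner }c,\qquad\delta(c_0,o)\le\tfrac12 .$$

By Lemma 4.3, it suffices to bound $\rho_\ell$ in this space.

Suppose that $T$ consists of pairs $(c,o)$ with $c$ inner. The next pair is of the same form with probability at least $1-t$. Since all distances are at most $1$, induction on $m$ gives $\rho_m(T)\le(j-1)\ell t+mt$. For $m=\ell$, this is the first part of (5).

Starting from $\{(c_0,o)\}$, only the pairs $(c_0,o),\dots,(c_\ell,o)$ can arise within $\ell$ rounds. All of them have $\delta\le\frac12$, which gives the second part of (5).

On the other hand, $\psi_\ell(o)=0$. As $L\to\infty$, the probability that the walk described by $\psi_\ell$ leads from $c_0$ to $c_*$ tends to $t$. Hence $\psi_\ell(c_0)\to\frac12+\frac t2$. By (5), the uniform distance between $C$ and $\psi_\ell$ is at least $t/4=1/(8\ell k)$. ∎

Both lower-bound constructions use an intermediate truth value at the initial state. Some use of such values is unavoidable.

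**Proposition 7.2.** *Let $\mathcal K_2$ consist of the members of $\mathcal K$ in which all atomic concepts take values in $\{0,1\}$, and let $n\ge1$. Every formula of depth at most $n$ that is weakly invariant over $\mathcal K_2$ can be approximated, uniformly over $\mathcal K_2$, by concepts of rank at most $n^2+1$.*

*Proof.* Corollary 4.4 uses only closure of the class under disjoint unions and blow-ups, so it applies to $\mathcal K_2$. It therefore suffices to show $\sigma_n(\{s\})\ge u_{n^2+1}(s)$. We prove by induction on $j\le n$:

> If $\lambda>0$ and $u_{jn+1}\ge\lambda$ on $T$, then $\sigma_j(T)\ge\lambda^{j/n}$.

For $j=0$, the function $u_1=1-\delta$ is two-valued, so $\sigma_0(T)=1$.

For $j\ge1$, fix $s\in T$ and $r$. Take $\mu,X$ from Lemma 5.4 with $i=(j-1)n+1$ and $m=n$. Then $u_i\ge\lambda X(s')$ on $T\cup\{s'\}$. If $X(s')>0$, the inductive hypothesis gives

$$\sigma_{j-1}(T\cup\{s'\})\ge(\lambda X(s'))^{(j-1)/n}\ge\lambda^{(j-1)/n}X(s').$$

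The resulting bound is trivial if $X(s')=0$. Taking expectations and using $\mathrm E_\mu X\ge\lambda^{1/n}$ gives the claim. ∎

## 8 Conclusions

Over Harsanyi type spaces, $\mathcal{ALC}(\mathsf P)$ is dense in the invariant fragment of $\mathsf{FO}(\mathsf P)$, but the rank of the approximants must in general grow with the precision. The worst-case rank for depth $n$ is asymptotically $n/(2e\epsilon)$, also over finite spaces and under a common prior. With at least two agents, finitely many first-order definable invariant modalities cannot improve the order $1/\epsilon$. Unlike the classical van Benthem theorem, the bounded-rank characterization of Wild et al. thus does not transfer to introspective agents.

We have not determined the exact value of $\mathrm{Err}(n,k)$ for several agents, and we do not know whether the rank $n^2+1$ in Proposition 7.2 is optimal. We also leave open whether a finite set of modalities restores bounded rank for a single agent.

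## References

[Aumann, 1976] R. Aumann. Agreeing to disagree. *Ann. Statist.* 4, 1976.

[van Benthem, 1976] J. van Benthem. *Modal Correspondence Theory.* PhD thesis, University of Amsterdam, 1976.

[Brustle et al., 2022] J. Brustle, J. Correa, P. Dütting and V. Verdugo. The competition complexity of dynamic pricing. In *EC 2022*.

[Brustle et al., 2024] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman and V. Verdugo. The competition complexity of prophet inequalities. In *EC 2024*. arXiv:2402.11084.

[Canavoi and Otto, 2019] F. Canavoi and M. Otto. Cayley structures and common knowledge. arXiv:1909.11521.

[Ciardelli and Otto, 2023] I. Ciardelli and M. Otto. On the expressive power of inquisitive epistemic logic. arXiv:2312.14573.

[Dawar and Otto, 2009] A. Dawar and M. Otto. Modal characterisation theorems over special classes of frames. *Ann. Pure Appl. Logic* 161, 2009.

[Harsanyi, 1967] J. Harsanyi. Games with incomplete information played by "Bayesian" players, Part I. *Management Science* 14, 1967.

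[Heifetz and Mongin, 2001] A. Heifetz and P. Mongin. Probability logic for type spaces. *Games Econ. Behav.* 35, 2001.

[Hill and Kertz, 1981] T. Hill and R. Kertz. Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables. *Proc. Amer. Math. Soc.* 83, 1981.

[McShane, 1934] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[Wild and Schröder, 2021] P. Wild and L. Schröder. A quantified coalgebraic van Benthem theorem. In *FoSSaCS 2021*.

[Wild et al., 2018a] P. Wild, L. Schröder, D. Pattinson and B. König. A van Benthem theorem for fuzzy modal logic. In *LICS 2018*. arXiv:1802.00478.

[Wild et al., 2018b] P. Wild, L. Schröder, D. Pattinson and B. König. A van Benthem theorem for quantitative probabilistic modal logic. arXiv:1810.04722.

[Wild et al., 2019] P. Wild, L. Schröder, D. Pattinson and B. König. A modal characterization theorem for a probabilistic fuzzy description logic. In *IJCAI 2019*. arXiv:1906.00784.

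## A Appendix: Omitted Proofs

### Proof of Lemma 3.3

Let $g\ge0$ be the supremum in the statement. If a concept of rank at most $k$ is within $\epsilon$ of $\phi$ over $\mathcal K$, then $|\phi(a)-\phi(b)|\le d_k(a,b)+2\epsilon$ by Fact 3.1(2). Hence $\mathrm{err}_k(\phi)\ge g/2$.

For the converse, write $\hat a$ for the image of a state $a$ in the final model. By Fact 3.1(1,2), we have $C(\hat a)=C(a)$ for all concepts $C$, and so $d_k(\hat a,\hat b)=d_k(a,b)$. On the final model, define

$$f(z)=\min\Big(1,\ \frac g2+\inf_a\big(\phi(a)+d_k(\hat a,z)\big)\Big),$$

where $a$ ranges over the states of members of $\mathcal K$. The map $f$ is non-expansive wrt. $d_k$.

Let $b$ be a state of a member of $\mathcal K$. Taking $a=b$ shows $f(\hat b)\le\phi(b)+g/2$. By definition of $g$, we have $\phi(a)+d_k(a,b)\ge\phi(b)-g$ for all $a$, so $f(\hat b)\ge\phi(b)-g/2$.

By Fact 3.1(3), for each $\epsilon>0$ some concept $C$ of rank at most $k$ is within $\epsilon$ of $f$ on the final model. Since $C(b)=C(\hat b)$, it is within $g/2+\epsilon$ of $\phi$ over $\mathcal K$. ∎

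### Proof of Lemma 4.2

Monotonicity in $T$ follows by induction on $n$. It gives $\rho_n(T\cup\{s'\})\ge\rho_n(T)$ for all $s'$, and hence $\rho_{n+1}(T)\ge\rho_n(T)$.

We prove the last claim by induction on $n$, for all $T$ and $c$. For $n=0$, it holds because $\delta(c,c)=0$. Now consider the maximum defining $\rho_{n+1}(T\cup\{(c,c)\})$. By induction, the terms for $s\in T$ are the same as in $\rho_{n+1}(T)$. For $s=(c,c)$, use the diagonal coupling. It produces only pairs $(c',c')$, and two applications of the inductive hypothesis give

$$\rho_n(T\cup\{(c,c),(c',c')\})=\rho_n(T)\le\rho_{n+1}(T).\qquad∎$$

### Proof of Lemma 4.3

Let $\pi\colon\mathcal I_N\to\mathcal I$ be the projection. Call tuples $\bar a,\bar b$ of length $m\ge1$ over $\mathcal I_N$ *matched* if $a_i=a_j\iff b_i=b_j$ for all $i,j$. Put

$$T(\bar a,\bar b)=\{(\pi a_i,\pi b_i)\mid1\le i\le m\}.$$

We claim that for each $m$ and each formula $\psi$ with free variables among $x_1,\dots,x_m$, there is a constant $\alpha$, independent of $N$, such that

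$$|\psi(\bar a)-\psi(\bar b)|\le\rho_j(T(\bar a,\bar b))+\alpha/N \tag{6}$$

for all $N$ and all matched $\bar a,\bar b$. Here $j$ is the depth of $\psi$, the formula is evaluated in $\mathcal I_N$, and $\rho_j$ is computed in $\mathcal I$. We use induction on $\psi$, renaming bound variables as needed, and write $T=T(\bar a,\bar b)$.

- *Atomic formulae.* For constants and equalities, the left-hand side of (6) is $0$. For $A(x_i)$, it is at most $\rho_0(T)$.

- *Propositional operators.* These are non-expansive wrt. the maximum norm, and $\rho_j$ is monotone in $j$. So the largest constant of an immediate subformula suffices.

- *$\psi=\exists x_{m+1}.\,\chi$.* Let $\alpha'$ be the constant for $\chi$, and take $\alpha=\max(\alpha',m)$. Then (6) is trivial for $N\le m$, so let $N>m$. Given a state $a'$, choose $b'$ as follows. If $a'=a_i$ for some $i$, put $b'=b_i$. Otherwise, choose $b'$ outside $\bar b$ with $\pi b'=\pi a'$. In both cases $\bar aa'$ and $\bar bb'$ are matched, and $T$ is either unchanged or extended by a diagonal pair. By induction and Lemma 4.2,
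$$\chi(\bar aa')\le\chi(\bar bb')+\rho_j(T)+\alpha'/N\le\psi(\bar b)+\rho_j(T)+\alpha/N .$$
Taking the supremum over $a'$, and arguing symmetrically, gives (6).

- *$\psi=x_i\,\mathsf P_r\lceil x_{m+1}:\chi\rceil$.* Let $\alpha'$ be the constant for $\chi$, which has depth $j-1$. Choose $\mu\in\mathrm{Cpl}_r(\pi a_i,\pi b_i)$ with $\mathrm E_{s'\sim\mu}\,\rho_{j-1}(T\cup\{s'\})\le\rho_j(T)$. Draw $(c,c')$ from $\mu$, draw $\nu\in\{1,\dots,N\}$ uniformly and independently, and put $a'=(c,\nu)$ and $b'=(c',\nu)$. This couples $r_{a_i}$ and $r_{b_i}$ in $\mathcal I_N$. Each state of $\mathcal I_N$ has probability at most $1/N$ under either belief. So with probability at least $1-2m/N$, the state $a'$ lies outside $\bar a$ and $b'$ lies outside $\bar b$. In that event, the extended tuples are matched. Hence
$$|\psi(\bar a)-\psi(\bar b)|\le\mathrm E\,|\chi(\bar aa')-\chi(\bar bb')|\le\rho_j(T)+(\alpha'+2m)/N .$$

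This proves the claim. Since $\mathcal I_N\in\mathcal K$ and $\phi$ is weakly invariant, the values of $\phi$ at $(a,1)$ and $(b,1)$ in $\mathcal I_N$ are its values at $a$ and $b$ in $\mathcal I$. Tuples of length $1$ are always matched. By (6) and Lemma 4.2,

$$|\phi(a)-\phi(b)|\le\rho_n(\{(a,b)\})+\alpha/N$$

for all $N$, and the lemma follows as $N\to\infty$. ∎
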